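# Total variation limit theorems for the weighted spatial median in fixed and growing dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elliptical data with weights that depend on the radius, the weighted spatial median is known to be asymptotically normal in a fixed dimension $p\ge 2$. We show that this convergence holds in total variation, with no further assumption. Our main result is a finite-sample bound. Under moment conditions on the weight and the inverse radius, any $k$ linear combinations of the estimator are within $C\sqrt{k/n}$ of their normal limit in total variation. The constant does not depend on $p$. It is also uniform over all scatter matrices of effective rank at least 9, and over those of bounded condition number. Under these conditions the whole vector is approximately normal on all Borel sets when $p=o(n)$. For spherical data with a fixed, nondegenerate law of radius and weight, $p=o(n)$ is necessary even for balls. The weights are evaluated at the population parameters, and the ordinary spatial median is a special case.

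## 1 Introduction

Let $X_1,\dots,X_n$ be observations in $\mathbb R^p$, $p\ge2$, and let $S(x)=x/|x|$, with $S(0)=0$, be the *sign function*. Given weights $w_i\ge0$, a *weighted spatial median* is any measurable choice of
$$\hat\mu_w\in\arg\min_{\theta\in\mathbb R^p}\sum_{i=1}^n w_i|X_i-\theta| .$$
Equal weights give the spatial median [2].

Suppose that the data are elliptical with centre $\mu$, that $w$ is a function of the standardized radius, and that $\epsilon=X-\mu$. Theorem 9.2 of the source manuscript [15] states that, for fixed $p$,
$$\sqrt n(\hat\mu_w-\mu)\rightsquigarrow N_p(0,V_w),\qquad V_w=A_w^{-1}B_wA_w^{-1},\tag{1}$$
where
$$A_w=E\Big[\frac{w}{|\epsilon|}\big(I-S(\epsilon)S(\epsilon)^\top\big)\Big],\qquad B_w=E\big[w^2S(\epsilon)S(\epsilon)^\top\big].$$
A version of this result is Theorem 2.1 of Majumdar and Chatterjee [12], who derive it from the theory of convex M-estimation [13].

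In growing dimensions, approximations are known for particular classes of sets. Cheng, Peng and Zou [4] treat hyperrectangles for the spatial median. Yan, Zhao and Feng [18] extend this to weights that are powers of a diagonally standardized norm, under bounds on the row sums of the correlation matrix. Li and Xu [11] obtain a limit law for the Euclidean error of the spatial median when $p$ is proportional to $n$. A recent account of the area is [7]. The general Berry–Esseen bounds for nonlinear statistics in [3, 14] concern convex sets. Bounds in total variation or entropy are available for sums, see for example [1, 5]. We know of no such bound for the spatial median in growing dimensions, with or without weights.

In this paper we control all Borel sets at once.

- For fixed $p$, (1) holds in total variation whenever $A_w$ and $B_w$ are finite and nonzero (Theorem 2.2).
- Under conditions (W1)–(W3) below, every $k$-dimensional linear image of the estimator is within $C\sqrt{k/n}$ of normal, for every $p$ (Theorem 2.3). This follows from a bound for arbitrary nonrandom radii and weights (Theorem 2.4).
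- The resulting range $p=o(n)$ for the whole vector cannot be enlarged (Theorem 2.5).

As in [15], the weights use the true standardized radii; estimated depth weights are not treated. When $p\ge n$ our bound is informative only for linear images with $k=o(n)$, so it does not replace the hyperrectangle results there.

A linear expansion alone does not give a total variation bound. We therefore move each observation along its own ellipsoid in such a way that the estimator is translated and all residual signs stay fixed. The divergence of this motion has a closed form. It shows that the estimator contains an almost independent Gaussian summand, which smooths the test function. The idea of such a summand is that of Hájek's convolution theorem [9]. The remaining smooth approximation uses Stein kernels in the usual way [5, 6]. The fixed-dimension proof uses a lower-bound form of Skovgaard's density formula [16].

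## 2 The weighted spatial median

### 2.1 Formulation

We write
$$X_i=\mu+R_i\Sigma^{1/2}U_i,$$
where the $U_i$ are independent and uniform on the unit sphere. They are independent of the pairs $(R_i,w_i)$, with $R_i>0$ and $w_i\ge0$. Except in Theorem 2.4, these pairs are independent copies of $(R,w)$. This includes every weight of the form $w=f(R)$. The matrix $\Sigma$ is positive definite, and we take $\operatorname{tr}\Sigma=p$ by absorbing its scale into $R$.

Put $y=|\Sigma^{1/2}U|$ and $S=\Sigma^{1/2}U/y$, and define
$$A=E\big[(I-SS^\top)/y\big],\qquad B=E\,SS^\top,\qquad V=A^{-1}BA^{-1}.$$
Then $A_w=E(w/R)A$ and $B_w=E(w^2)B$, so that
$$V_w=c_wV,\qquad c_w=\frac{Ew^2}{(E\,w/R)^2}.$$

Let $r=\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)>1$ be the effective rank. The scatter matrix enters our bounds only through
$$\nu(\Sigma)=\max\Big\{(Ey^{-8})^{1/8},\ \frac r{r-1}\Big\}.$$

**Proposition 2.1.** *We have $\nu(\Sigma)\le1+\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$, and $\nu(\Sigma)\le2$ if $r\ge9$. The matrix $A$ commutes with $\Sigma$, and*
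$$A\succeq\frac{I}{6\nu(\Sigma)},\qquad A=(p-1)E\big[UU^\top/y\big].\tag{2}$$

Below, $d_{TV}$ is the largest difference between the probabilities that two laws give to a Borel set.

### 2.2 Fixed dimension

**Theorem 2.2.** *Fix $p\ge2$, $\Sigma$ and the law of $(R,w)$. If $0<Ew^2<\infty$ and $E(w/R)<\infty$, then*
$$d_{TV}\big(\sqrt n(\hat\mu_w-\mu),\,N_p(0,V_w)\big)\to0 .$$

These are exactly the conditions under which the matrices in (1) are defined. The radius need not have a density.

### 2.3 A high-dimensional bound

For a constant $K\ge1$, consider the following conditions.

**(W1)** $\nu(\Sigma)\le K$.

**(W2)** $0<Ew^2<\infty$, $ER^{-2}<\infty$, $Ew^4\le K(Ew^2)^2$ and $ER^{-4}\le K(ER^{-2})^2$.

**(W3)** $Ew^2\,ER^{-2}\le K(E\,w/R)^2$.

**Theorem 2.3.** *Under (W1)–(W3), for all $n\ge1$, $p\ge2$ and every $k\times p$ matrix $L$ of rank $k$,*
$$d_{TV}\big(\sqrt n\,L(\hat\mu_w-\mu),\ N_k(0,LV_wL^\top)\big)\le C\sqrt{k/n},$$
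*where $C$ depends only on $K$.*

Condition (W3) says that $c_w$ is at most $K$ times its smallest possible value, which is attained at $w=1/R$. No positive moment of $R$ is required. By Proposition 2.1, (W1) allows arbitrarily small eigenvalues, as well as eigenvalues of order $p$.

As an example, take the normal law, or a multivariate $t$ law with at least one degree of freedom, in any dimension $p\ge5$. Then $ER^{-4}\le9(ER^{-2})^2$. By Hölder's inequality, (W2) and (W3) hold with $K=9$ for both $w\equiv1$ and $w=1/R$.

With $L=I$, Theorem 2.3 bounds the coverage error of a normal-theory region of any shape based on $V_w$ by $C\sqrt{p/n}$. With $k=1$, it gives the rate $n^{-1/2}$ for each linear combination, however large $p$ is.

The theorem follows from a result in which the observations need not be identically distributed.

**Theorem 2.4.** *Let $R_i>0$ and $w_i\ge0$ be nonrandom, with the $w_i$ not all zero. Define*
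$$a_i=\frac{w_i}{(\sum_jw_j^2)^{1/2}},\quad b_i=\frac{R_i^{-1}}{(\sum_jR_j^{-2})^{1/2}},\quad\rho=\sum_ia_ib_i,\quad\delta^2=\sum_i(a_i^4+b_i^4),$$
*and $c_n=\sum_iw_i^2/(\sum_iw_i/R_i)^2$. If $\nu(\Sigma)\le K$ and $\rho\ge1/K$, then for every $k\times p$ matrix $L$ of rank $k$,*
$$d_{TV}\big(L(\hat\mu_w-\mu),\ N_k(0,c_nLVL^\top)\big)\le C\sqrt k\,\delta,$$
*where $C$ depends only on $K$.*

### 2.4 The range of dimensions

**Theorem 2.5.** *Let $\Sigma=I_p$ with $p=p_n\ge2$. Suppose that the law of $(R,w)$ does not depend on $n$, that $0<Ew^4<\infty$ and $ER^{-4}<\infty$, and that*
$$\sigma_w^2=\operatorname{Var}\Big(\frac{w^2}{Ew^2}-\frac{2\,w/R}{E(w/R)}\Big)>0 .$$
*Put $d_n=d_{TV}(\sqrt n(\hat\mu_w-\mu),N_p(0,V_w))$. Then $d_n\to0$ if and only if $p=o(n)$.*

*If $p/n\to\gamma\in(0,\infty]$, the normal approximation fails already on balls centred at the origin, and*
$$\liminf_n d_n\ \ge\ d_{TV}\big(N(0,\sigma_w^2+2/\gamma),\,N(0,2/\gamma)\big).$$
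*The right side equals 1 when $\gamma=\infty$.*

For $w\equiv1$ and for $w=1/R$, the condition $\sigma_w^2>0$ means that $R$ is not constant. The squared norm of a radial random walk undergoes a similar transition [8], and [11] studies the proportional regime for the unweighted median.

The lower bound is of order $\gamma$ for small $\gamma$. Thus the range of dimensions in Theorem 2.3 is sharp, but we do not determine whether its rate can be improved towards $k/n$.

## 3 Proofs

We take $\mu=0$ and write $T=\Sigma^{1/2}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ denote the operator, Frobenius and $L^q$ norms. The vector $Z$ is standard normal, of the dimension required by the context.

### 3.1 Proof of Proposition 2.1

Let $\lambda_j$ be the eigenvalues of $\Sigma$. Since $\lambda_{\max}\ge1$, we have $y^2\ge\lambda_{\min}/\lambda_{\max}$. Also $r/(r-1)\le1+\lambda_{\max}/\lambda_{\min}$. This proves the first claim.

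Suppose $r\ge9$, and write $Z=|Z|U$. Independence and Jensen's inequality give
$$Ey^{-8}\le E\Big(\sum_j\pi_jZ_j^2\Big)^{-4},\qquad\pi_j=\lambda_j/p\in[0,1/9],\quad\sum_j\pi_j=1 .$$
The right side is convex in $\pi$, so it is largest when nine of the $\pi_j$ equal $1/9$. Its value there is $9^4/105<2^8$.

In an eigenbasis of $\Sigma$, sign symmetry makes $A$ diagonal, with $A_{jj}=E(z/y^3)$ for $z=y^2-\lambda_jU_j^2$. We have $Ez\ge1-1/r$. Since $EU_a^2U_b^2\le3/p^2$, we also have $E(zy^2)\le3Ez$. Jensen's inequality under the probability measure proportional to $z$ gives $A_{jj}\ge3^{-3/2}Ez$, which proves the first part of (2).

Because $A$ commutes with $T$,
$$A=T^{-1}AT=E\big[I/y-UU^\top\Sigma/y^3\big].\tag{3}$$
Gaussian integration by parts for $Z/|TZ|$ now gives $E|Z|\,E[UU^\top/y]=E|Z|^{-1}A$. Finally, $E|Z|=(p-1)E|Z|^{-1}$. ∎

### 3.2 Proof of Theorem 2.4

Constants $C$, and those implicit in $O(\cdot)$, depend only on $K$. We may assume $\delta<1/3$. After rescaling the data and the weights, $w_i=a_i$, $R_i=1/b_i$ and $c_n=\rho^{-2}$. Write
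$$Y_i=TU_i,\quad y_i=|Y_i|,\quad S_i=Y_i/y_i,\quad\theta=\hat\mu_w,\quad\eta=T^{-1}\theta,\quad\zeta=\sum_ia_iS_i .$$
Thus $X_i=Y_i/b_i$. We shall repeatedly use
$$\max_i(a_i^2\vee b_i^2)\le\delta,\quad\sum_ia_ib_i\le1,\quad\sum_ia_i^2b_i^2\le\delta^2,\quad\sum_ia_ib_i^2\le\delta,\quad\sum_ib_i^3\le\delta .$$

For a matrix $M$ with $p$ columns, put $m(M)=\|M\|_F/\sqrt p$. Comparison with $MZ$ gives $\|MU\|_q\le C_q\,m(M)$. For independent symmetric vectors and $q\ge2$, the Khintchine–Kahane inequality gives $\|\sum_i\xi_i\|_q\le C_q(\sum_i\|\xi_i\|_q^2)^{1/2}$. In particular, $\|\zeta\|_q\le C_q$ for every $q$.

When $\theta$ is not a data point, put $d_i=|Y_i-b_i\theta|$ and $s_i=S(X_i-\theta)$. The Hessian of the objective at $\theta$ is
$$H=\sum_iH_i,\qquad H_i=a_ib_i(I-s_is_i^\top)/d_i,$$
and the estimating equation is
$$\sum_ia_i(U_i-b_i\eta)/d_i=0.\tag{4}$$
Let $\lambda=1/(12K^2)$, so that $\rho A\succeq2\lambda I$ by (2).

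The first lemma is a linear expansion that holds after applying any fixed linear map.

**Lemma 3.1.** *There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le C\delta^2$, on which $|\theta|\le C(1+|\zeta|)$, $H\succeq\lambda I/2$, and $b_i|\theta|\le y_i/2$ for all $i$. For every nonrandom $M$,*
$$\|M\eta\,1_{\mathcal G}\|_3\le Cm(M),\tag{5}$$
$$E\Big|M\Big(\rho A\eta-\sum_ia_iU_i/y_i\Big)\Big|1_{\mathcal G}\le Cm(M)\,\delta.\tag{6}$$

*Proof.* Let $H^0=\sum_ia_ib_i(I-S_iS_i^\top)/y_i$ and $\Upsilon=(\sum_ib_i^4y_i^{-4})^{1/2}$. For a small $\varepsilon=\varepsilon(K)$, define
$$\mathcal G=\big\{\|H^0-\rho A\|\le\lambda,\ \ \Upsilon(1+|\zeta|)^2\le\varepsilon\big\}.$$
Bounding the scalar and rank-one parts of $H^0$ separately, the latter in Frobenius norm, gives $E\|H^0-\rho A\|^2\le C\delta^2$. The Cauchy–Schwarz inequality gives $E\Upsilon^2(1+|\zeta|)^4\le C\delta^2$. Hence $\mathbb P(\mathcal G^c)\le C\delta^2$.

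Work on $\mathcal G$, and set $t=4(1+|\zeta|)/\lambda$. For small $\varepsilon$ we have $tb_i/y_i\le t\Upsilon^{1/2}\le1/2$. If $|u|\le|x|$ and $s=S(x)$, then
$$|x-u|-|x|+u^\top s\ \ge\ \frac{|u|^2-(u^\top s)^2}{4|x|}.$$
To see this, note that the numerator equals $|x-u|^2-(|x|-u^\top s)^2$.

On the sphere $|u|=t$, the objective therefore exceeds its value at $0$ by at least $-t|\zeta|+\lambda t^2/4>0$. Convexity gives $|\theta|<t$. The third derivative of $|x|$ is $O(|x|^{-2})$, so for small $\varepsilon$,
$$\|H-H^0\|\le Ct\sum_ia_ib_i^2/y_i^2\le Ct\Upsilon\le\lambda/2 .$$

Next, $\sum_ia_ib_i/d_i\ge\|H\|\ge\lambda/2$ and $|d_i^{-1}-y_i^{-1}|\le2b_i|\theta|/y_i^2$. By (4),
$$|M\eta|\le C\Big|\sum_ia_iMU_i/y_i\Big|+C(1+|\zeta|)\sum_ia_ib_i|MU_i|/y_i^2 .$$
The Khintchine–Kahane inequality bounds the first term in $L^4$ by $Cm(M)$. Hölder's inequality with exponents $24,24,4$ bounds the second in $L^3$ by $Cm(M)$. This proves (5).

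Finally, insert
$$d_i^{-1}=y_i^{-1}+b_iY_i^\top\theta/y_i^3+O(b_i^2|\theta|^2/y_i^3)$$
into (4), and use (3). The vector in (6) equals
$$M\Delta_1\theta-\Delta_0M\eta+O\Big(\sum_ia_ib_i^2\big\{|\theta|^2|MU_i|y_i^{-3}+|\theta||M\eta|y_i^{-2}\big\}\Big).$$
Here $\Delta_0$ and $\Delta_1$ are the sums $\sum_ia_ib_i/y_i$ and $\sum_ia_ib_iU_iY_i^\top/y_i^3$, each centred at its mean. Independence gives
$$E\Delta_0^2\le C\delta^2,\qquad E\|M\Delta_1\|_F^2\le Cm(M)^2\delta^2 .$$
Now (6) follows from (5), Hölder's inequality and $\sum_ia_ib_i^2\le\delta$. ∎

Choose a $k\times p$ matrix $P$ with orthonormal rows that span the row space of $LT$. Total variation is invariant under invertible linear maps, so it suffices to study
$$F=\omega P\eta,\qquad\omega=(p-1)/\sqrt p\ \ge\ \sqrt p/2 .$$
Also put $G_0=\sqrt p\,P\sum_ib_iU_i$.

Fix a smooth, compactly supported $\varphi:\mathbb R^k\to[0,1]$, and let $\psi(x)=E\varphi(x+Z)$. Such functions $\varphi$ determine the total variation distance. Gaussian integration by parts gives
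$$|\nabla\psi|\le1,\qquad\|\nabla^2\psi\|_F\le\sqrt2.\tag{7}$$
For the second bound, use $\operatorname{Var}(Z^\top MZ)\le2\|M\|_F^2$.

The next lemma extracts the Gaussian summand.

**Lemma 3.2.** $\ |E\varphi(F)-E\psi(F-G_0)|\le C\sqrt k\,\delta$.

*Proof.* Put $\Lambda^2=|\eta|^2+(p/k)|P\eta|^2$. Let $\Omega$ be the set of $(U_1,\dots,U_n)$ for which the points $X_i$ with $a_i>0$ are not collinear and $\delta\Lambda^2<1/3$. Since $\delta<1/3$, at least three weights are positive, so collinearity has probability zero.

Off the collinear set, the minimizer is unique and continuous in the data. Hence $\Omega$ is open. On $\Omega$ we have $b_i|\eta|<1$, so $\theta$ is not a data point and $H$ is positive definite. The implicit function theorem shows that $\eta$ is smooth there. On $\Omega$, define
$$z_i=b_i\eta,\quad\xi_i=U_i-z_i,\quad\tau_i=U_i^\top z_i,\quad v_i=\frac{\xi_i}{|\xi_i|},\quad\Pi_i=I-\frac{\xi_iU_i^\top}{1-\tau_i}.$$
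The matrix $\Pi_i$ is the projection onto $U_i^\perp$ along $\xi_i$.

*Step 1: a vector field that translates the estimator.* For $e\in\mathbb R^p$, let $\partial_e$ be the tangent vector field on the product of spheres that gives $U_i$ the velocity $b_i\Pi_ie$. Differentiating $\sum_ia_iS(T\xi_i)=0$ yields
$$d\eta=\sum_iJ_i\,dU_i/b_i,\qquad J_i=T^{-1}H^{-1}H_iT .$$
We have $\sum_iJ_i=I$ and $J_i\xi_i=0$, so $J_i\Pi_i=J_i$. Therefore $\partial_e\eta=e$. Moreover, $\partial_e\xi_i=b_i(\Pi_ie-e)$ is parallel to $\xi_i$. Thus
$$\partial_e\eta=e,\qquad\partial_ev_i=0.\tag{8}$$

We now compute the divergence. The $i$-th velocity is $b_i(e-\alpha_i\xi_i)$, where $\alpha_i=U_i^\top e/(1-\tau_i)$. With $z_i$ held fixed, the derivative of $\alpha_i$ in a tangent direction $u$ is $u^\top\Pi_ie/(1-\tau_i)$. The trace over $U_i^\perp$ of this part of the derivative of the velocity is therefore
$$-b_i\Big\{(p-1)\alpha_i-\frac{z_i^\top\Pi_ie}{1-\tau_i}\Big\}.$$

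The derivative of the velocity with respect to $z_i$ is $b_i\alpha_i\Pi_i$, and the derivative of $z_i$ with respect to $U_i$ is $J_i$. This part contributes $b_i\alpha_i\operatorname{tr}(\Pi_iJ_i)=b_i\alpha_i\ell_i$, where
$$\ell_i=\operatorname{tr}(H^{-1}H_i)\ge0,\qquad\sum_i\ell_i=p .$$

For $j=1,\dots,k$, let $\partial_j$ be the field obtained when $e$ is the $j$-th column of $P^\top/\omega$. The vector $Q=(-\operatorname{div}\partial_j)_{j\le k}$ is then
$$Q=\frac1\omega P\sum_ib_i\,\frac{(p-1-\ell_i)U_i-\Pi_i^\top z_i}{1-\tau_i}.\tag{9}$$
Define
$$D=-\sqrt p\,P\sum_ib_iv_i,\qquad G=F-D .$$
By (8), $\partial_jD=0$, and $\partial_jG$ is the $j$-th unit vector of $\mathbb R^k$.

*Step 2: both $Q$ and $G$ are close to $G_0$.* Let $\mathcal K=\Omega\cap\{\delta\Lambda^2\le1/4\}$. On $\mathcal K$ we have $|z_i|\le1/2$. With scalar $O$-terms,
$$v_i=U_i+(U_iU_i^\top-I)z_i+O(|z_i|^2)U_i+O(|z_i|)z_i,$$
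$$\frac{(p-1)U_i-\Pi_i^\top z_i}{1-\tau_i}=(p-1)U_i+(pU_iU_i^\top-I)z_i+O(p|z_i|^2)U_i+O(|z_i|)z_i .$$
Put $\Xi=\sum_ib_i^2(U_iU_i^\top-I/p)$. Since $\sum_ib_i^2=1$, the first-order term of $-D$ is $\sqrt p\,P\Xi\eta-F$. Consequently, on $\mathcal K$,
$$|G-G_0|+|Q-G_0|\le C(\mathcal E_1+\mathcal E_2+\mathcal E_3),$$
where
$$\mathcal E_1=\sqrt p\,\|P\Xi\|_F\,\Lambda,\qquad\mathcal E_2=\Lambda^2\sum_ib_i^3\big(\sqrt p\,|PU_i|+\sqrt k\big),\qquad\mathcal E_3=\sum_i\frac{\ell_i}p\,b_i\sqrt p\,|PU_i| .$$

By (5), $\|\Lambda1_{\mathcal G}\|_3\le C$. Also $\|\Lambda1_{\mathcal K\setminus\mathcal G}\|_3\le C\delta^{-1/2}\delta^{2/3}$. Hence
$$\|\Lambda1_{\mathcal K}\|_3\le C,\qquad\mathbb P(\delta\Lambda^2>1/8)\le C\delta.\tag{10}$$
We have $pE\|P\Xi\|_F^2\le k\delta^2$ and $\|\sqrt p\,PU_i\|_q\le C_q\sqrt k$. It follows that $E(\mathcal E_1+\mathcal E_2)1_{\mathcal K}\le C\sqrt k\,\delta$.

On $\mathcal G$ we have $\ell_i\le Cp\,a_ib_i/y_i$, so $E\mathcal E_31_{\mathcal K\cap\mathcal G}\le C\sqrt k\,\delta$. Off $\mathcal G$, use
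$$\mathcal E_3\le\max_ib_i\sqrt p\,|PU_i| .$$
This maximum has $L^4$ norm at most $C\sqrt{k\delta}$, and $\mathbb P(\mathcal G^c)^{3/4}\le C\delta^{3/2}$. Altogether,
$$E\big(|G-G_0|+|Q-G_0|\big)1_{\mathcal K}\le C\sqrt k\,\delta.\tag{11}$$

*Step 3: integration by parts.* Let $h:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1/8]$ and to 0 on $[1/4,\infty)$. Put $\chi=h(\delta\Lambda^2)$ on $\Omega$ and $\chi=0$ elsewhere. By (8),
$$|(\partial_j\Lambda^2)_{j\le k}|\le\frac{4p|P\eta|}{k\omega}\le8\Lambda .$$
With (10), this gives
$$E(1-\chi)+E|(\partial_j\chi)_{j\le k}|\le C\delta.\tag{12}$$

The Ornstein–Uhlenbeck solution of Stein's equation is
$$f(d,g)=\int_0^\infty\nabla_g\,E\varphi\big(d+e^{-t}g+\sqrt{1-e^{-2t}}\,Z\big)\,dt .$$
It is smooth and satisfies
$$\varphi(d+g)-\psi(d)=g^\top f-\operatorname{div}_gf,\qquad|f|\le\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t}}}<2 .$$
By Step 1, $\sum_j\partial_j\{f_j(D,G)\}=(\operatorname{div}_gf)(D,G)$. The divergence theorem on the product of spheres therefore gives
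$$E\chi\{\varphi(F)-\psi(D)\}=E\big[\chi\,(G-Q)^\top f(D,G)\big]+E\sum_jf_j(D,G)\,\partial_j\chi.\tag{13}$$

To justify (13) near collinear configurations, first multiply $\chi$ by $1-h(\beta/\varepsilon)$, where
$$\beta=\sum_{i,l}a_ia_l\{1-(v_i^\top v_l)^2\}.$$
By (8), every $\partial_j$ annihilates this factor. The pairs $((U_i)_i,\eta)$ that satisfy (4), $\delta\Lambda^2\le1/4$ and $\beta\ge\varepsilon/8$ form a compact set. Its projection lies in $\Omega$, because a minimizer for collinear data lies on their line and has $\beta=0$. So the modified cutoff has compact support in $\Omega$, and there is no boundary term. Since $\beta>0$ on $\Omega$, letting $\varepsilon\downarrow0$ proves (13), by (11), (12) and dominated convergence.

The right side of (13) is at most $C\sqrt k\,\delta$ in absolute value. By (7), $|\psi(D)-\psi(F-G_0)|\le|G-G_0|$. One more use of (11) and (12) completes the proof. ∎

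From now on let $M=\omega\rho^{-1}PA^{-1}$, so that $\|M\|\le C\sqrt p$ and $m(M)\le C\sqrt k$. Define
$$F_0=M\sum_ia_iU_i/y_i,\qquad W=F_0-G_0 .$$
By (6) and (7),
$$|E\psi(F-G_0)-E\psi(W)|\le C\sqrt k\,\delta.\tag{14}$$

**Lemma 3.3.** *If $W^*$ is centred normal with the covariance of $W$, then $|E\psi(W)-E\psi(W^*)|\le C\sqrt k\,\delta$.*

*Proof.* We first construct a matrix function $\Theta_T$ on the sphere such that
$$E\big[g(U)U/y\big]=E\big[\Theta_T(U)\nabla g(U)\big],\qquad\|\Theta_T(U)\|\le C(1+1/y)/p,\tag{15}$$
for all smooth real $g$, where $\nabla$ is the spherical gradient.

For $p\ge3$, write $U=Z/|Z|$ and
$$U/y=\pi^{-1/2}\int_0^\infty Ze^{-t|TZ|^2}t^{-1/2}dt .$$
Gaussian integration by parts for each $t$ gives the identity in (15), with
$$\Theta_T(U)=E\Big[\frac1{\sqrt\pi\,|Z|}\int_0^\infty(I+2t\Sigma)^{-1}e^{-t|Z|^2y^2}t^{-1/2}dt\ \Big|\ U\Big].$$
Its norm is at most $E|Z|^{-2}/y=1/\{(p-2)y\}$. For $p=2$, integrate by parts on the circle. The odd function $U/y$ has a periodic antiderivative bounded by $2\pi E(1/y)\le C$, which gives (15) again. The same construction applies with $T$ replaced by $I$.

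Now $W=\sum_ig_i(U_i)$, where $g_i(U)=a_iMU/y-b_i\sqrt p\,PU$. Let $\dot g_i$ be the derivative of $g_i$ on the sphere, and put
$$\Theta_i=a_iM\Theta_T-b_i\sqrt p\,P\Theta_I,\qquad\mathcal T_i=\Theta_i(U_i)\,\dot g_i(U_i)^\top,\qquad\mathcal T=\sum_i\mathcal T_i .$$
By (15), $E[Wg(W)]=E[\mathcal T\nabla g(W)]$ for smooth $g$. In particular, $E\mathcal T=\operatorname{Cov}W$.

The ambient derivative of $U/y$ is $I/y-U(\Sigma U)^\top/y^3$, and $|\Sigma U|\le\sqrt p\,y$. Hence
$$\|\Theta_i\|\le\frac{C(a_i+b_i)(1+1/y)}{\sqrt p},\qquad\|\dot g_i\|_F\le C\sqrt p\,(a_i+b_i)(\sqrt k+|MU|)(1+1/y)^2 .$$
Hölder's inequality and $\|1/y\|_8\le K$ give $E\|\mathcal T_i\|_F^2\le Ck(a_i^4+b_i^4)$. The $\mathcal T_i$ are independent, so $E\|\mathcal T-E\mathcal T\|_F\le C\sqrt k\,\delta$.

Take $W^*$ independent of the data. Gaussian interpolation gives
$$E\psi(W)-E\psi(W^*)=\frac12\int_0^1E\big\langle\mathcal T-E\mathcal T,\ \nabla^2\psi(\sqrt t\,W+\sqrt{1-t}\,W^*)\big\rangle dt .$$
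Now apply (7). ∎

It remains to identify the covariance. We have $\operatorname{Cov}G_0=I_k$, and by (2),
$$EF_0G_0^\top=\rho\sqrt p\,M\,E[UU^\top/y]\,P^\top=I_k .$$
Therefore
$$\operatorname{Cov}W+I_k=\operatorname{Cov}F_0=\omega^2\rho^{-2}PT^{-1}VT^{-1}P^\top .$$
Thus $E\psi(W^*)$ is the expectation of $\varphi$ under the normal law that Theorem 2.4 asserts for $F$. Combine Lemma 3.2, (14) and Lemma 3.3, and take the supremum over $\varphi$. ∎

### 3.3 Proof of Theorem 2.3

Rescale so that $Ew^2=ER^{-2}=1$. Then $E(w/R)\ge K^{-1/2}$. Let $m_1,m_2,m_3$ be the sample means of $w_i^2$, $R_i^{-2}$ and $w_i/R_i$. Each has variance at most $K/n$. The event
$$\mathcal A=\{|m_j/Em_j-1|\le1/2\text{ for }j=1,2,3\}$$
therefore has $\mathbb P(\mathcal A^c)\le C/n$. On $\mathcal A$,
$$\rho\ge\frac1{3K},\qquad\delta^2\le\frac4{n^2}\sum_i(w_i^4+R_i^{-4}),\qquad nc_n=\frac{m_1}{m_3^2}.$$
Hence $E(\delta+|nc_n/c_w-1|)1_{\mathcal A}\le C/\sqrt n$.

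Pinsker's inequality gives $d_{TV}(N_k(0,cI),N_k(0,I))\le C\sqrt k\,|c-1|$ for $c\ge1/2$, and the bound is trivial for smaller $c$. Apply Theorem 2.4 conditionally on the radii and weights, use this bound to replace $nc_n$ by $c_w$, and take expectations. ∎

### 3.4 Proof of Theorem 2.2

Let $F=\sqrt n\,\hat\mu_w$. It minimizes $\mathcal M(t)=\sum_iw_i|X_i-t/\sqrt n|$.

Choose a compact set $\mathcal C\subset(0,\infty)^2$ with $\mathbb P((R,w)\in\mathcal C)>0$, and fix $\varepsilon\in(0,1)$. Put
$$\mathcal I=\{i\le\varepsilon n:(R_i,w_i)\in\mathcal C\},\qquad A'=\varepsilon E[(w/R)1_{\mathcal C}]A,\qquad B'=\varepsilon E[w^21_{\mathcal C}]B .$$
Split
$$-\nabla\mathcal M(t)=n^{-1/2}\sum_iw_iS(X_i-t/\sqrt n)=\Phi_1(t)+\Phi_2(t)$$
into the sums over $\mathcal I$ and over its complement. Let $H_2(t)$ be the Hessian of the terms of $\mathcal M$ outside $\mathcal I$. Let $\mathcal F$ be generated by $\mathcal I$ and by the observations and weights outside it. For each fixed $t$, three facts hold.

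(a) $\Phi_2(t)\rightsquigarrow N_p(-(A_w-A')t,\,B_w-B')$.

Indeed, $|S(x-u)-S(x)|\le2\min(1,|u|/|x|)$. Dominated convergence, applied to the mean and the variance, gives $\Phi_2(t)-\Phi_2(0)\to-(A_w-A')t$ in probability. The central limit theorem applies to $\Phi_2(0)$.

(b) $\det H_2(t)\ge\det(A_w-A')-o_P(1)$.

To see this, discard the positive semidefinite terms with $R_i<\varepsilon'$, apply the law of large numbers to the rest, and let $\varepsilon'\downarrow0$.

(c) For large $n$ and $|\mathcal I|$, the vector $\Phi_1(t)$ has a bounded continuous density $g_{n,t}$ given $\mathcal F$. These densities converge uniformly, in probability, to that of $N_p(-A't,B')$.

Here the summands are conditionally independent, identically distributed and bounded. Their mean and covariance are handled as in (a). Given $(R,w)\in\mathcal C$ and $u$ near $0$, the sign $S(X-u)$ has a smooth density on the sphere, with derivatives bounded uniformly in $R$ and $u$. The Fourier transform of such a measure is $O(|\xi|^{-(p-1)/2})$ [17, Chapter VIII, §3].

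The characteristic functions of the summands thus decay at this rate, uniformly in $n$. They converge locally uniformly to a characteristic function of modulus less than 1 off the origin. Near the origin they are bounded by $e^{-c|\xi|^2}$. Fourier inversion and dominated convergence give (c).

Next we bound the law of $F$ from below on a fixed ball $|t|\le t_0$. Set $g_{n,t}=0$ when $|\mathcal I|$ is too small for (c), or less than 3. Otherwise $\mathcal M$ is almost surely strictly convex and coercive.

Let $F_\sigma$ minimize $\mathcal M(t)-\sigma Z^\top t$, where $Z$ is independent of the data, and put $F_\sigma=0$ if there is no minimizer. Then $F_\sigma\to F$ almost surely as $\sigma\downarrow0$. Write $\phi_\sigma$ for the density of $\sigma Z$. The map $\nabla\mathcal M$ is smooth and injective away from finitely many points, and $\nabla^2\mathcal M\succeq H_2$. For a compact subset $\mathcal B$ of the ball, a change of variables gives
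$$\mathbb P(F_\sigma\in\mathcal B\mid\mathcal F)\ge\int_{\mathcal B}\det H_2(t)\,(g_{n,t}*\phi_\sigma)(-\Phi_2(t))\,dt .$$
Let $\sigma\downarrow0$, using the portmanteau theorem on the left and Fatou's lemma on the right, and take expectations. By inner regularity, the law of $F$ dominates the measure on the ball with density
$$q_n(t)=E\big[\det H_2(t)\,g_{n,t}(-\Phi_2(t))\big].$$

Let $q$ be the density of $N_p(0,V_w)$. By (a)–(c),
$$\liminf_nq_n(t)\ge\frac{\det(A_w-A')}{\det A_w}\,q(t).$$
It follows that
$$\limsup_nd_{TV}\big(F,N_p(0,V_w)\big)\le\int_{|t|>t_0}q+1-\frac{\det(A_w-A')}{\det A_w}.$$
Let $t_0\to\infty$ and $\varepsilon\downarrow0$. ∎

### 3.5 Proof of Theorem 2.5

Sufficiency follows from Theorem 2.3, since $\nu(I_p)\le2$. For necessity, pass to a subsequence along which $p/n\to\gamma\in(0,\infty]$.

Condition on the radii and weights, and use the notation of Section 3.2. Now $y_i=1$, $\eta=\theta$ and $\zeta=\sum_ia_iU_i$. Almost surely, $\rho$ has a positive limit, $\delta=O(n^{-1/2})$ and $\max_i(a_i\vee b_i)=o(n^{-1/4})$.

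Lemma 3.1 gives $|\theta|=O_P(1)$. Also $\|\sum_iU_iU_i^\top\|=O_P(1)$. This follows by writing $U_i=Z_i/|Z_i|$, since an $n\times p$ Gaussian matrix has norm $O_P(\sqrt n+\sqrt p)$ and $\min_i|Z_i|^2\ge p/2$ with probability tending to one. In particular, $\sum_i(U_i^\top\theta)^2=O_P(1)$.

Put $e_i=a_i(d_i^{-1}-1)$. On $\mathcal G$ we have $|e_i|\le Ca_i(b_i|U_i^\top\theta|+b_i^2|\theta|^2)$, so $(\sum_ie_i^2)^{1/2}=o_P(n^{-1/2})$. Equation (4) reads
$$\Big(\rho+\sum_ib_ie_i\Big)\theta=\zeta+\sum_ie_iU_i .$$
Therefore
$$|\rho\theta-\zeta|=o_P(n^{-1/2}).\tag{16}$$

With $\zeta_j=\sum_{i\le j}a_iU_i$,
$$\sqrt{p/2}\,(|\zeta|^2-1)=\sum_j\sqrt{2p}\,a_jU_j^\top\zeta_{j-1}$$
is a sum of martingale differences. Their conditional variances add up to $2\sum_ja_j^2|\zeta_{j-1}|^2$. This has mean $1-\sum_ja_j^4\to1$ and standard deviation $O(p^{-1/2})$. Their fourth moments add up to $O(\sum_ja_j^4)\to0$. By the martingale central limit theorem [10, Corollary 3.1], the sum converges to $N(0,1)$, conditionally on the radii and weights.

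In the original scale, $n|\hat\mu_w|^2/c_w=(nc_n/c_w)\,\rho^2|\theta|^2$. The delta method gives $\sqrt n(nc_n/c_w-1)\rightsquigarrow N(0,\sigma_w^2)$, and this quantity depends only on the radii and weights. Together with (16),
$$\sqrt n\big(n|\hat\mu_w|^2/c_w-1\big)\rightsquigarrow N(0,\sigma_w^2+2/\gamma).$$

On the other hand, $V_w=c_w\,p(p-1)^{-2}I$. For a $N_p(0,V_w)$ vector, the corresponding statistic is $\sqrt n\{p\chi_p^2/(p-1)^2-1\}$, which converges to $N(0,2/\gamma)$. The two limits differ, so the approximation fails on balls. The stated lower bound follows because total variation is lower semicontinuous under weak convergence. ∎
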